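# Free energy crossover at the Gross–Witten–Wadia transition for every Dyson index

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the circular β-ensemble of $N$ particles in a cosine potential. For $\beta\ge1$ it is the ground state probability of Calogero–Sutherland fermions in a periodic trap, and for $\beta=2$ it is the Gross–Witten–Wadia matrix model. For every fixed $\beta>0$ we determine its partition function up to a factor $1+o(1)$ as $N\to\infty$, uniformly in the strength of the potential. In the critical window, where the density opens a gap, the crossover function is a renormalized moment of order $2/\beta-1$ for the stochastic Airy equation with the dual index $4/\beta$. It is also a boundary value of a solution of the quantum Painlevé II equation, and it is a Tracy–Widom distribution only for $\beta=2$. We obtain both of its tails, including the constant factors. Finally, we prove that the same function governs the free energy for every analytic potential on the circle whose equilibrium density is positive except for one quadratic zero.

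## 1 Introduction

### 1.1 Overview

Smith, Le Doussal, Majumdar and Schehr [1] used mappings between interacting trapped fermions and β-ensembles to predict the counting statistics of the fermions. Their cumulant formulas on the circle without a potential were recently proved in [2]. One of their models has a phase transition: the gas lives on a ring, and its density opens a gap when the trap becomes strong enough. They located this transition for all β and identified the noninteracting case $\beta=2$ with the Gross–Witten–Wadia (GWW) model [3,4]. The critical behavior with interactions was not determined.

For $\beta=2$ the transition is well understood. It is of third order [3–5], and its double scaling limit is described by Painlevé II [6]. Baik, Deift and Johansson [7] proved that the crossover function is the Tracy–Widom distribution $F_2$. The constant in its left tail was established in [8,9]. Related results for Hermitian matrices are in [10,11]. Tracy–Widom laws describe the crossover at many third order transitions [12], so one might expect one of them to appear here for every β.

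For general β there is no Toeplitz determinant, and large $N$ expansions such as those of [13] exclude critical points. The closest earlier result concerns a different integral. Forrester [14] showed that inserting the factor $\prod_je^{i(\beta/2-1)x_j}$ in the GWW integral produces a hard edge gap probability with index $4/\beta$. Ramírez and Rider [15] proved that this probability has a Tracy–Widom limit. The inserted factor is trivial only for $\beta=2$.

In this paper we solve the problem for the GWW integral itself, for all $\beta>0$. To our knowledge its crossover function was not known for general β. We also prove that this function is universal on the circle.

### 1.2 Model and mappings

Let $\mathbb E_N$ denote expectation in the circular β-ensemble, whose density is proportional to $\prod_{i<j}|e^{ix_i}-e^{ix_j}|^\beta$. We study

$$Z_N(g)=\mathbb E_N\Big[e^{g\sum_j\cos x_j}\Big],\qquad g\ge0 .$$

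Throughout, $\beta>0$ is fixed and

$$\theta=\frac\beta2,\quad b=\frac2\beta-1,\quad q=\theta b^2,\quad n=\theta N,\quad \Lambda=n+1-\theta,\quad \epsilon=\Big(\frac2\Lambda\Big)^{1/3}.$$

Note that $\theta b=1-\theta$, and that $b=q=0$ for $\beta=2$.

For $\beta\ge1$, the fermions of [1] have external potential $\frac g4\Lambda\cos x-\frac{g^2}8\cos^2x$ and pair interaction $\beta(\beta-2)/(16\sin^2\frac{x-y}2)$. Their ground state probability is the circular ensemble weighted by $e^{-g\sum\cos x_j}$. Since $Z_N$ is even, it is the normalization of this state. The transition occurs at $g\simeq\Lambda$. As in [1], we call the gapless side $g<\Lambda$ weak coupling, and the other side strong coupling.

The limit is expressed through the stochastic Airy equation

$$d\psi=\psi'\,dt,\qquad d\psi'=t\psi\,dt+\sqrt\beta\,\psi\,dB_t,\qquad \psi(s)=0,\quad\psi'(s)=1, \tag{1}$$

where $B$ is a standard Brownian motion. In the normalization of [16], this noise corresponds to the index $4/\beta$. Let $\Omega_T$ be the event that $\psi>0$ on $(s,T]$ and $\psi'(T)>0$.

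### 1.3 Outline and main results

In Section 2 we derive an exact parabolic equation in which $N$ is only a parameter. Sections 3–5 analyze it at weak coupling, in the critical window, and at strong coupling. The result in the window is the following. Put

$$A_N(g)=e^{g^2/(2\beta)-bg}\,2^{b\Lambda}(4\epsilon)^{-q}.$$

**Theorem 1.** *For every $\beta>0$ and $s\in\mathbb R$, the limit*

$$\mathcal F_\beta(s)=\lim_{T\to\infty}T^{-q/2}e^{-\frac23bT^{3/2}}\;\mathbb E\Big[\big(\psi'(T)+\sqrt T\,\psi(T)\big)^b;\ \Omega_T\Big] \tag{2}$$

*exists and defines a positive continuous function. Uniformly for $s$ in compact sets,*

$$\lim_{N\to\infty}\frac{Z_N(g)}{A_N(g)}=\mathcal F_\beta(s),\qquad g=\Lambda-\frac s\epsilon . \tag{3}$$

*Moreover $\mathcal F_\beta(s)=\lim_{y\to+\infty}y^{-b}f(s,y)$, where $f$ is a positive solution of*

$$\mathcal L_0f:=\partial_sf+\theta\,\partial_y^2f+(s-y^2)\,\partial_yf+b\,y\,f=0 . \tag{4}$$

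The substitution $\hat f=e^{(sy-y^3/3)/\beta}f$ turns (4) into

$$\beta\,\partial_s\hat f=\Big[-\tfrac{\beta^2}2\partial_y^2+\tfrac12(y^2-s)^2-y\Big]\hat f . \tag{5}$$

This is a quantum Painlevé II equation [17,18] in imaginary time, with Planck constant β. Without its last term, (4) is the equation of Bloemendal and Virág [19] for the index $4/\beta$.

To describe the two phases, let $\delta=\sqrt{1-g^2/\Lambda^2}$ and $d=\sqrt{1-n/g}$, and define

$$Z^{\rm w}_N(g)=\exp\Big[\frac{g^2}{2\beta}-b\Lambda\Big(1-\delta+\log\frac{1+\delta}2\Big)\Big]\Big(\frac{(1+\delta)^2}{4\delta}\Big)^{q},$$

$$Z^{\rm s}_N(g)=C_N\,e^{Ng}g^{-N\Lambda/2}\exp\Big[-bn\Big(\log\frac{1+d}2+\frac1{1+d}-\frac12\Big)\Big]\,d^{-\frac{3q+1}4}\Big(\frac{1+d}2\Big)^q,$$

where $C_N=(2\pi)^{-N/2}\prod_{j=1}^{N-1}\Gamma(1+j\theta)$.

**Theorem 2.** *For every $\beta>0$ there is a constant $C$ such that*

$$\Big|\frac{Z_N(g)}{Z^{\rm w}_N(g)}-1\Big|\le\frac C{\Lambda\delta^3}\qquad\text{if } 0\le g<\Lambda\text{ and }\Lambda\delta^3\ge C, \tag{6}$$

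$$\Big|\frac{Z_N(g)}{Z^{\rm s}_N(g)}-1\Big|\le\frac C{nd^3}\qquad\text{if } g>n\text{ and }nd^3\ge C. \tag{7}$$

*Furthermore, up to factors $1+O(|s|^{-3/2})$,*

$$\mathcal F_\beta(s)\simeq s^{-q/2}e^{-\frac23bs^{3/2}},\qquad s\to+\infty, \tag{8}$$

$$\mathcal F_\beta(s)\simeq2^{\frac{11q+1}{24}}e^{\kappa_\beta}\,|s|^{-\frac{3q+1}8}\exp\Big(-\frac{|s|^3}{6\beta}+\frac{\sqrt2}3\,b\,|s|^{3/2}\Big),\qquad s\to-\infty, \tag{9}$$

*where, with $\gamma_E$ Euler's constant,*

$$\kappa_\beta=\theta\Big(\frac1{12}-\zeta'(-1)\Big)+\frac{\gamma_E}{12\theta}-\frac{\log2\pi}4-\frac{q+5}{12}\log\theta+\int_0^\infty\Big(\frac1{e^t-1}-\frac1t+\frac12-\frac t{12}\Big)\frac{dt}{t(e^{\theta t}-1)} .$$

Together, (3), (6) and (7) cover all $g\ge0$. For $\beta=2$, (3) is the limit found in [7], so $\mathcal F_2=F_2$, and (9) gives the constant $2^{1/24}e^{\zeta'(-1)}$ of [8,9]. For $\beta\ne2$, (8) shows that $\mathcal F_\beta$ is not a Tracy–Widom distribution. This remains true after an affine change of $s$ and multiplication by the exponential of a polynomial.

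In Section 6 we turn to general potentials. For a real periodic function $f=\sum_k\hat f_ke^{ikx}$, write

$$\langle f\rangle=\hat f_0,\qquad |\partial|f=\sum_k|k|\hat f_ke^{ikx},\qquad \|f\|^2=\sum_{k\ge1}k|\hat f_k|^2 .$$

**Theorem 3.** *Let $V$ and $W_N$ be real $2\pi$-periodic functions of mean zero, holomorphic and bounded in a fixed strip around $\mathbb R$, with $W_N\to W$ uniformly there. Assume that $\rho=1-|\partial|V$ is nonnegative, vanishes on the circle only at $x=0$, and has $\rho''(0)>0$. Put*

$$V_N=V+N^{-2/3}W_N,\qquad\rho_N=1-|\partial|V_N,\qquad U=\log\frac{\rho}{|1-e^{ix}|^2}.$$

*Then, for every $\beta>0$,*

$$\begin{aligned}\log\mathbb E_N\,e^{-n\sum_jV_N(x_j)}={}&\theta N^2\|V_N\|^2-bn\langle\rho_N\log\rho\rangle+q\Big[\|U\|^2+\langle\log\rho\rangle-\log\big(\epsilon\,\rho''(0)^{2/3}\big)\Big]\\&+\log\mathcal F_\beta(s)+o(1),\end{aligned} \tag{10}$$

*where $s=-\big(2\theta^2/\rho''(0)\big)^{1/3}\,(|\partial|W)(0)$.*

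Below, $C$ and $c$ denote positive constants independent of $N$. They may change from line to line.

## 2 An exact equation at finite N

Let $z_j=e^{ix_j}$, and consider

$$P(g,w)=\mathbb E_N\Big[\prod_j(1+wz_j)\,e^{g\sum\cos x_j}\Big]=\sum_{p=0}^N\binom NpI_p(g)\,w^p .$$

Here $I_p=[z_1\cdots z_p]$, where $[F]$ stands for $\mathbb E_N[Fe^{g\sum\cos x_j}]$. In particular $P(g,0)=Z_N(g)$. The equation below comes from Aomoto's integration by parts [20], which is a standard source of differential systems for Selberg integrals [21].

**Lemma 4.** *With $\vartheta=w\partial_w$,*

$$\tfrac g2\,\partial_gP=\theta\vartheta^2P+\big[\tfrac g2(w^{-1}-w)-n-\tfrac12\big]\vartheta P+\tfrac g2NwP . \tag{11}$$

*For $g>0$ all $I_p$ are positive, and*

$$w^NP(g,1/w)\le P(g,w),\qquad0<w\le1 . \tag{12}$$

*Proof.* For $p\ge1$, integrate $-i\partial_{x_1}$ of the integrand of $I_p$. This gives

$$0=I_p+\tfrac g2\big([z_1^2z_2\cdots z_p]-I_{p-1}\big)+\theta\sum_{j\ge2}\Big[z_1\cdots z_p\,\frac{z_1+z_j}{z_1-z_j}\Big].$$

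Each term is integrable because $\beta>0$. Symmetrizing in $z_1,z_j$ shows that the terms with $j\le p$ vanish, and that each of the others equals $I_p$.

A simultaneous rotation of all angles gives $pI_p+\frac g2[z_1\cdots z_p\sum_j(z_j-z_j^{-1})]=0$. Hence $I_p'=[z_1\cdots z_p\sum_jz_j]+pI_p/g$. Combining the two identities,

$$I_p'=pI_{p-1}+(N-p)I_{p+1}-\frac{\lambda_p}gI_p,\qquad\lambda_p=p+\beta p(N-p). \tag{13}$$

Summing over $p$ gives (11).

We have $I_0(0)=1$ and $I_p(0)=0$ for $p\ge1$. By (13), all Taylor coefficients of $I_p$ are nonnegative, and the first nonzero one is that of $g^p$. For $p<N/2$, the differences $D_p=I_p-I_{N-p}$ are therefore positive at small $g$. They satisfy

$$D_p'=pD_{p-1}+(N-p)D_{p+1}-\frac{\lambda_p}gD_p+\frac{N-2p}gI_{N-p}.$$

In the last of these equations, $D_{p+1}$ equals $0$ or $-D_p$. The off-diagonal coefficients and the sources are nonnegative, so $D_p\ge0$ for all $g>0$. Finally,

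$$P(g,w)-w^NP(g,1/w)=\sum_{p<N/2}\binom NpD_p\,(w^p-w^{N-p}).\qquad\square$$

Now put $r=g^2/4$, $u=gw/2$ and $\Psi(r,u)=e^{-(r+u)/\theta}P$. Equation (11) becomes

$$\mathcal L\Psi:=\theta u^2\partial_u^2\Psi+(u^2-\Lambda u+r)\,\partial_u\Psi-bu\Psi-r\partial_r\Psi=0 . \tag{14}$$

This has the form of the hard edge equation [15,22], with the additional term $-bu\Psi$. Differentiating (12) at $w=1$ gives $\vartheta P\le NP/2$ there, that is,

$$u\,\partial_u\log\Psi\le\frac{\Lambda-g}{2\theta}-\frac b2\qquad\text{at }u=\sqrt r . \tag{15}$$

This inequality lets us estimate Ψ using only the region $0\le u\le\sqrt r$.

## 3 The weak coupling phase

For $g<\Lambda$, the drift in (14) vanishes at $u_\pm=\frac\Lambda2(1\pm\delta)$. Define

$$\xi=\frac u{u_+-u},\qquad\xi_*=\frac{1-\delta}{2\delta},\qquad J=\frac{(q-\frac b2)\xi^2+2q\,\xi_*\xi}{\Lambda\delta},$$

$$h=e^{-r/\theta}Z_N^{\rm w}(g)\,(1-u/u_+)^b\,e^J .$$

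We also put

$$\eta=\frac1{\Lambda\delta^3},\qquad\dot\eta=r\partial_r\eta=\frac{6r}{\Lambda^3\delta^5},\qquad m=\Lambda-g,\qquad k=\frac{3m}{4\theta},\qquad\omega=w^k .$$

**Proposition 5.** *There are $K,\eta_0>0$ such that, for $\eta\le\eta_0$ and $0\le u\le\sqrt r$,*

$$|\mathcal Lh|\le C\dot\eta\,h,\qquad\mathcal L(h\omega)\le(C\dot\eta-cm^2\omega)\,h, \tag{16}$$

$$h^-:=h(1-\omega-K\eta)\ \le\ \Psi\ \le\ h^+:=h(1+3\omega+K\eta). \tag{17}$$

At $u=0$ we have $\omega=J=0$, so (17) proves (6).

*Proof.* **The approximate solution.** Direct differentiation gives

$$r\partial_r\log(e^{-r/\theta}Z^{\rm w}_N)=-bu_-+2q\xi_*^2,\qquad r\partial_ru_+=-u_+\xi_*,$$

$$\frac{\mathcal L(he^{-J})}{he^{-J}}=(\xi-\xi_*)\big[(2q-b)\xi+2q\xi_*\big].$$

Since $(u^2-\Lambda u+r)\partial_u\xi=-\Lambda\delta(\xi-\xi_*)$, the drift acting on $J$ cancels the last expression. What remains is

$$\mathcal Lh/h=\theta u^2(J_{uu}+J_u^2)-2\theta b\,\xi\,uJ_u-rJ_r .$$

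For $u\le\sqrt r$ we have $\xi,\xi_*\le2\sqrt r/(\Lambda\delta)\le1/\delta$. Thus $|J|\le Cr/(\Lambda\delta)^3\le C\eta$. Also $u\partial_u\xi=\xi(1+\xi)$ and $r\partial_r\xi=\xi_*\xi(1+\xi)$. So each derivative $u\partial_u$ multiplies the bound on $J$ by at most $C/\delta$, and $r\partial_r$ multiplies it by at most $C/\delta^2$. This proves the first inequality in (16). It also gives $|u\partial_u\log h|\le C/\delta$.

**The boundary layer.** We have $m\asymp\Lambda\delta^2=1/(\eta\delta)$. For small $\eta_0$, both $m$ and $k$ are therefore much larger than $1/\delta$. Put $E=g(1-w)^2/(2w)$, so that $u+r/u-\Lambda=E-m$. Since $k$ decreases with $r$ and $w\le1$, we have $-r\partial_r\log\omega\le k/2$. Therefore

$$\frac{\mathcal L(h\omega)}{h\omega}\le C\dot\eta+k\Big(\theta k+E-m+\frac C\delta\Big)\le C\dot\eta+k\Big(E-\frac m5\Big).$$

Use $E\le m/10+10E^2/m$, together with

$$E^2\omega=r(1-w)^4w^{k-2}\le Cr/k^4\le C\dot\eta .$$

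This gives the second inequality in (16).

**Comparison.** Choose $K$ large and then $\eta_0$ small, so that $K\eta_0\le1/100$. By (16),

$$\mathcal Lh^+\le-c(\dot\eta+m^2\omega)h<0,\qquad\mathcal Lh^->0 . \tag{18}$$

As $r\to0$, both Ψ and $h$ tend uniformly to 1, while $\eta\to1/\Lambda$. Hence (17) holds strictly for small $r$. Suppose that Ψ touches $h^+$ for a first value of $r$.

- At an interior point of contact we would have $\mathcal L(\Psi-h^+)\le0$, contrary to (18).
- The same holds at $u=0$, where the diffusion coefficient vanishes and the drift is positive.
- At $u=\sqrt r$ we would have $u\partial_u\log\Psi\ge u\partial_u\log h^+\ge0.56\,m/\theta-C/\delta$, contrary to (15).

The argument for $h^-$ is the same. Contact at $u=\sqrt r$ is then impossible because $h^-<0$ there. $\square$

## 4 The critical window

In this section we prove Theorem 1 and the tail (8).

### 4.1 Scaling and compactness

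Set

$$g=\Lambda-\frac s\epsilon,\qquad w=\frac1{1+\epsilon y},\qquad f_\epsilon(s,y)=\frac{(\epsilon w)^{-b}e^{-u/\theta}P(g,w)}{A_N(g)} .$$

With $\gamma=g/\Lambda=1-\epsilon^2s/2$, equation (14) becomes

$$\gamma\,\partial_sf_\epsilon+\theta\big((1+\epsilon y)\partial_y\big)^2f_\epsilon+\big[(s-c_1\epsilon)(1+\epsilon y)-\gamma y^2\big]\partial_yf_\epsilon+\big[b\gamma y-b\epsilon s+c_2\epsilon^2\big]f_\epsilon=0, \tag{19}$$

where $c_1=\frac52-3\theta$ and $c_2=b(\frac32-2\theta)$. At $\epsilon=0$ this is (4).

Fix a smooth positive function $\varpi$ equal to $1$ for $y\le0$ and to $y^b$ for $y\ge1$. Near $y=+\infty$ we use the coordinate $z=1/y$. Then $f_\epsilon/\varpi$ is smooth up to $z=0$, where it equals $Z_N/A_N$. Conjugation by $y^b$ acts as follows:

$$(1+\epsilon y)\partial_y\ \mapsto\ (z+\epsilon)(b-z\partial_z),\qquad -y^2\partial_y+by\ \mapsto\ \partial_z .$$

So the equation for $f_\epsilon/\varpi$ has coefficients that are smooth in $(\epsilon,s,z)$. At $z=0$ its diffusion coefficient vanishes and its drift points inward.

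Under the same scaling, for large fixed $s$, the functions $h,\omega,\eta$ converge with their derivatives to

$$h_0=s^{-q/2}e^{-\frac23bs^{3/2}}(y+\sqrt s)^be^{J_0},\qquad\omega_0=e^{-3s|y|/(4\theta)},\qquad\tfrac12s^{-3/2}.$$

Here $J_0=O(s^{-3/2})$ and $\partial_y\log h_0=O(s^{-1/2})$, uniformly in $y\ge0$. This follows from $\delta\sim\epsilon\sqrt s$, a Taylor expansion of $Z^{\rm w}_N$, and the identity $(\epsilon w)^{-1}(1-u/u_+)=y+(1-\sqrt r/u_+)/\epsilon$.

Fix a large $T$. By (17), $f_\epsilon(T,y)\le C\varpi(y)$ for $y\ge0$. By (15), $-\partial_y\log f_\epsilon(s,0)\le s/(2\theta)+C\epsilon$. Choose a smooth positive function $j$ on $[0,\infty)$, equal to $y^b$ for $y\ge1$, with $j'(0)/j(0)<-T/\theta$. For large $C$, the function $Ce^{C(T-s)}j(y)$ is a strict supersolution of (19). The contact argument of Section 3 gives

$$f_\epsilon(s,y)\le C_T\,\varpi(y),\qquad|s|\le T,\quad y\ge0, \tag{20}$$

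for all small ε.

Inequality (12) now bounds $f_\epsilon$ locally for $y<0$ too. By interior parabolic estimates, every sequence $\epsilon\to0$ has a subsequence along which $f_\epsilon$ converges locally uniformly to a solution $f\ge0$ of (4). The limit satisfies (20). By (12) and (17), it also satisfies, for $y\ge0$,

$$f(s,-y)\le e^{(sy-y^3/3)/\theta}f(s,y), \tag{21}$$

$$|f/h_0-1|\le3\omega_0+Cs^{-3/2}\qquad(s\text{ large}). \tag{22}$$

### 4.2 The value at infinity

Let $Y^\epsilon$ be the diffusion associated with (19), started at time $s$ from $y\in(-\infty,+\infty]$. For finite $y$, let $M^\epsilon_t$ be its Feynman–Kac weight multiplied by $\varpi(Y_t^\epsilon)/\varpi(y)$. By Itô's formula,

$$dM^\epsilon=M^\epsilon(\alpha_\epsilon\,dt+\alpha'_\epsilon\,dB),\qquad M_s^\epsilon=1 .$$

The conjugation above shows that $\alpha_\epsilon$ and $\alpha'_\epsilon$ are smooth functions of $(\epsilon,t,Y)$ for $Y\in[-L,+\infty]$, for each $L$. This equation therefore defines $M^\epsilon$ for $y=+\infty$ as well.

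Let σ be the minimum of $T>s$ and the hitting time of $-L$. Then

$$(f_\epsilon/\varpi)(s,y)=\mathbb E\big[M^\epsilon_\sigma\,(f_\epsilon/\varpi)(\sigma,Y^\epsilon_\sigma)\big]. \tag{23}$$

The stopped processes converge in law as $\epsilon\to0$, also when the starting points vary and converge. Indeed, their coefficients converge smoothly on a compact interval, and the noise is nondegenerate at $-L$. The weights have bounded second moments, $f_\epsilon/\varpi$ is bounded, and $Y^0_\sigma$ is almost surely finite. We may thus pass to the limit in (23) along our subsequence.

We have $\mathbb EM^0_\sigma\le e^{CL}$. By (20) and (21), the contribution of the paths that hit $-L$ tends to zero as $L\to\infty$. Define

$$\mu_T(\varphi)=\mathbb E\big[M_T^0\,(\varphi/\varpi)(T,Y^0_T);\ Y^0\text{ has not reached }-\infty\text{ by time }T\big].$$

We have shown that along the subsequence, whenever $s_\epsilon\to s$,

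$$(f_\epsilon/\varpi)(s_\epsilon,y)\to\mu_T(f)\qquad\text{for every }T>s . \tag{24}$$

### 4.3 Identification of the limit

We claim that

$$\mu_T(f)=\lim_{T'\to\infty}\mu_{T'}(h_0\mathbf 1_{y>0}). \tag{25}$$

For a function φ on $y\ge0$, define its extension $\bar\varphi$ by $\bar\varphi(t,-y)=e^{(ty-y^3/3)/\theta}\varphi(t,y)$. This is the even extension in the gauge of (5), where only the linear term of the potential is not even. Consequently

$$\mathcal L_0\bar\varphi=\overline{\mathcal L_0\varphi}-\theta^{-1}|y|\mathbf 1_{y<0}\,\bar\varphi\qquad(y\ne0).$$

The jump of $\partial_y\bar\varphi$ at $0$ is $2\partial_y\varphi+t\varphi/\theta$.

Let φ be nonnegative and continuous on the line, smooth away from $0$, with a nonpositive jump of $\partial_y\varphi$ at $0$. The Itô–Tanaka formula, localization and Fatou's lemma give

$$\mu_{T_2}(\varphi)+\int_{T_1}^{T_2}\mu_t\big((\mathcal L_0\varphi)_-\big)dt\le\mu_{T_1}(\varphi)+\int_{T_1}^{T_2}\mu_t\big((\mathcal L_0\varphi)_+\big)dt. \tag{26}$$

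Applied to the extension of the supersolution used for (20), this shows that $\mu_t(\bar h_0)$ is finite. Next apply it to the extension of the limit of $h^+$. That function is a supersolution by (18), and its jump is negative for large $t$. Hence $\mu_t(\bar h_0)$ stays bounded as $t\to\infty$.

Finally, take

$$\varphi=2h_0\omega_0\quad(y\ge0),\qquad\varphi=\bar h_0\,(1+\omega_0)\quad(y<0).$$

Its jump is $h_0(t,0)\,(-t/(4\theta)+O(t^{-1/2}))<0$. The limit of (16) gives

$$\mathcal L_0\varphi\le\big(Ct^{-5/2}-ct^2\omega_0-c|y|\mathbf 1_{y<0}\big)\bar h_0\le Ct^{-5/2}\bar h_0-\frac ct\,\varphi .$$

For the last step, treat $|y|\le1/t$ and $|y|>1/t$ separately. By (26),

$$\mu_{T_2}(\varphi)+c\int_{T_1}^{T_2}\mu_t(\varphi)\frac{dt}t\le\mu_{T_1}(\varphi)+CT_1^{-3/2}.$$

This forces $\liminf\mu_t(\varphi)=0$, and then $\mu_t(\varphi)\to0$. By (21) and (22),

$$|f-h_0\mathbf 1_{y>0}|\le C(\varphi+t^{-3/2}\bar h_0).$$

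Since $\mu_t(f)$ does not depend on $t$ by (24), this proves (25).

The right side of (25) does not depend on the subsequence, so the whole family converges. For $y=+\infty$ we have $Y^0=\psi'/\psi$ and $M^0=\psi^b\varpi(Y^0)$, with ψ as in (1). Thus (24) and (25) give (2) and (3).

Convergence for every sequence $s_\epsilon\to s$ implies that $\mathcal F_\beta$ is continuous and that the convergence is locally uniform. Positivity of $f$ and $\mathcal F_\beta$ follows from (22) and (24), because $Y_T^0>1$ with positive probability. Continuity of the limit of (23) in the starting point gives $y^{-b}f(s,y)\to\mathcal F_\beta(s)$. This proves Theorem 1. Letting $y\to\infty$ in (22) gives (8). $\square$

## 5 The strong coupling phase and matching with the window

We now prove (7) and (9). The constant is fixed at $g=\infty$ and carried back to the critical window. A formal matching of this kind was used for the Tracy–Widom laws in [23].

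### 5.1 An approximate solution

Put $w=e^v$ and $\chi=e^{-Nv/2}P$. In this section primes denote derivatives in $v$. By (11),

$$\tfrac g2\partial_g\chi=\theta\chi''-(g\sinh v+\tfrac12)\chi'+\theta^{-1}\big[\tfrac{gn}2\cosh v-\tfrac{n^2+n}4\big]\chi .$$

Let $\mathsf S=\sinh\frac v2$, $\mathsf C=\cosh\frac v2$ and $\mathsf R=\sqrt{\mathsf S^2+d^2}$. We take

$$\chi_*=\exp\big[(\Sigma(g)+\sigma_0+\sigma_1+\sigma_2)/\theta\big],$$

where each $\sigma_j$ vanishes at $v=0$ and

$$\sigma_0'=g\mathsf S(\mathsf C-\mathsf R),\qquad2g\,\mathsf{SR}\,\sigma_{j+1}'=G_j(v)-G_j(0)\quad(j=0,1),$$

$$G_0=\theta\sigma_0''-\tfrac12\sigma_0'-\tfrac g2\partial_g\sigma_0,\qquad G_1=\sigma_1'^2+\theta\sigma_1''-\tfrac12\sigma_1'-\tfrac g2\partial_g\sigma_1,$$

$$\tfrac g2\partial_g\Sigma=\tfrac{gn}2-\tfrac{n^2+n}4+G_0(0)+G_1(0).$$

The ratio $Q=\chi/\chi_*$ then solves

$$\tfrac g2\partial_gQ=\theta Q''+aQ'+eQ, \tag{27}$$

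with

$$a=-2g\,\mathsf{SR}+2\sigma_1'+2\sigma_2'-\tfrac12,\qquad\theta e=\sigma_2'^2+2\sigma_1'\sigma_2'+\theta\sigma_2''-\tfrac12\sigma_2'-\tfrac g2\partial_g\sigma_2 .$$

Using $g\,\partial_gd=(1-d^2)/(2d)$, one checks the following formulas by differentiation:

$$\sigma_0=g(\mathsf C^2-\mathsf{CR}-1+d)+n\log\frac{\mathsf C+\mathsf R}{1+d},$$

$$\sigma_1=\frac{\theta-1}2\log\frac{2d(\mathsf C+\mathsf R)}{(1+d)(\mathsf R+d\mathsf C)}-\frac\theta2\log\frac{(1+d)\mathsf R}{d(\mathsf C+\mathsf R)}-\frac12\log\frac{(\mathsf S+\mathsf R)e^{-v/2}}d,$$

$$G_0(0)=\frac{\theta g}2(1-d),\qquad G_1(0)=\frac{1-d}{16d^2}\big[1+\theta-3\theta^2+(1-\theta+\theta^2)d\big].$$

Up to a constant of integration, it follows that

$$\Sigma=gn-\frac{n\Lambda}2\log g+\theta n\Big[\log(1+d)+\frac1{1+d}\Big]+\frac{1+\theta-3\theta^2}4\log d+\Big(\theta^2-\frac\theta2\Big)\log(1+d).$$

As $v\to-\infty$,

$$\sigma_0+\frac{nv}2\to n\Big[\frac12-\frac1{1+d}-\log(1+d)\Big],\qquad\sigma_1\to(\theta-1)\log d-\Big(\frac{3\theta}2-1\Big)\log\frac{1+d}2 .$$

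We can therefore choose the constant in Σ so that

$$Q(g,-\infty)=e^{-\sigma_2(g,-\infty)/\theta}\,Z_N(g)/Z^{\rm s}_N(g). \tag{28}$$

### 5.2 The error term

Put $\lambda=nd^3$ and assume $\lambda\ge1$. For real $v$, let $\ell=\min(1,|v|+d)$. Consider the complex polydisc centered at $(v,d)$ with radii $c\ell$ and $cd$, for a small $c$.

On this polydisc, each of $d$, $\mathsf R$, $\mathsf C+\mathsf R$, $\mathsf R+d\mathsf C$ and $\mathsf S+\mathsf R$ changes by a small relative amount. For the last one, use $\mathsf S+\mathsf R=d^2/(\mathsf R-\mathsf S)$ when $v<0$. Hence $\sigma_1$ is holomorphic there and varies by $O(1)$. Cauchy's estimates give $|\sigma_1'|\le C/\ell$ and $|G_1|\le C/d^2$ on a smaller polydisc.

The function $g\sigma_2'$ depends only on $(v,d)$. By its definition it is bounded by $C/(d^2\mathsf R^2)$ on a still smaller polydisc. Near $v=0$, this uses the maximum principle on a disc of radius $cd$. Now apply Cauchy's estimates again, together with $\int\mathsf R^{-2}dv\le C/d$. We obtain, uniformly in $v$,

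$$|\sigma_2|\le\frac C{gd^3},\qquad|a+2g\,\mathsf{SR}|\le\frac Cd,\qquad|e|\le\frac C{gd^5}. \tag{29}$$

In the time variable $\tau=2\log g$, the last bound gives

$$\int_\tau^\infty\sup_v|e|\,d\tau'\le C/\lambda . \tag{30}$$

At fixed $N$, Laplace's method and the integrals of Dyson and Mehta [24] give $Z_N(g)\sim C_Ne^{Ng}g^{-N\Lambda/2}$ as $g\to\infty$. Hence

$$Q(g,-\infty)\to1\qquad(g\to\infty). \tag{31}$$

### 5.3 The ratio is nearly constant

**A bound at $\lambda=1$.** Here $d\asymp\epsilon$, so $g$ lies in the critical window. For $v\le0$, (20) reads

$$\chi\le CA_N(g)\,\ell^b\,e^{(ge^v-nv)/(2\theta)}.$$

We check that $\chi_*$ has a matching lower bound. First,

$$\big(\sigma_0+\tfrac{nv}2-\tfrac g2e^v\big)'=-\tfrac g2(\mathsf R+\mathsf S)^2,$$

and the integral of this over $v\le0$ is $O(gd^3)=O(1)$. Second, the formula for $\sigma_1$ gives $\sigma_1(v)-\sigma_1(-\infty)=\theta b\log\ell+O(1)$ for $v\le0$. Third, $Z_N^{\rm s}\asymp A_N$ at $\lambda=1$, by (A.2) in Appendix A. Thus $Q\le C$ for $v\le0$.

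For $v>0$, (12) gives $\chi(v)\le\chi(-v)$. Also $\sigma_0$ is even, and $\sigma_1(v)-\sigma_1(-v)=-\log(\ell/d)+O(1)$. Consequently

$$Q\le C(1+n^{1/3}|v|)^{1/\theta}\qquad\text{at }\lambda=1 . \tag{32}$$

**Propagation.** At fixed $N$, the function $Q$ is bounded for $g$ in compact subsets of $(n,\infty)$. So (27) has a Feynman–Kac representation in terms of the diffusion with generator $\theta\partial_v^2+a\partial_v$, run towards smaller $g$. By (30), its weight is $e^{O(1/\lambda)}$, with λ evaluated at the smaller value of $g$.

Measure $v$ in units of $n^{-1/3}$ and τ in units of $n^{-2/3}$. We have $(\mathsf{SR})'\ge|v|/4$. By (29), the rescaled drift $\tilde a$ therefore satisfies

$$\tilde a(x)\operatorname{sgn}x\le C-cx^2,\qquad\tilde a(x)-\tilde a(x')\le C-c(x-x')^2\quad(x>x'). \tag{33}$$

The first inequality rules out explosion. It also gives $\dot m_p\le C-c\,m_p^{1+1/p}$ for each even moment $m_p$ of the rescaled diffusion. After unit time, all moments are thus bounded independently of the starting point. With (32), this gives $Q\le C$ for all $v$ and all $\lambda\ge8$.

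Now couple two copies of the diffusion by reflection. By the second inequality in (33), their distance has bounded expectation after time $1/2$, whatever its initial value. Its drift is at most $C$ and its noise is nondegenerate. So the copies meet with probability at least $c$ in each unit of time.

Passing from $d$ to $d/2$ takes at least $c\lambda^{2/3}$ units of time. For $\lambda\ge64$, it follows that

$$\operatorname{osc}_vQ(g,v)\le Ce^{-c\lambda^{2/3}}+C/\lambda\le C/\lambda .$$

The Feynman–Kac formula then gives $|Q(g',-\infty)-Q(g,-\infty)|\le C/\lambda$ for every $g'>g$. Let $g'\to\infty$ and use (28), (29) and (31). This proves (7).

Finally, let $N\to\infty$ in (7) at a fixed large negative $s$. Then $\lambda\to2(|s|/2)^{3/2}$, and (3) and (A.2) give (9). This completes the proof of Theorem 2. $\square$

## 6 More general potentials

We prove Theorem 3 by a change of variables, following Shcherbina [25]. A zero of the density obstructs the usual transport estimates for certain linear statistics; see [26]. The next lemma, proved in Appendix B, controls all smooth linear statistics.

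Let $\mathbb P_N$ be the circular ensemble weighted by $e^{-n\sum V_N(x_j)}$. Define

$$\nu=\sum_j\delta_{x_j}-N\rho_N\frac{dx}{2\pi},\qquad\|\nu\|_{-p}^2=\sum_{k\ne0}|k|^{-2p}|\nu(e^{ikx})|^2 .$$

The function $\rho_N$ need not be positive.

**Lemma 6.** *Under the assumptions of Theorem 3, there is $p$ such that $\|\nu\|_{-p}$ is tight under $\mathbb P_N$.*

### 6.1 Reduction to the cosine potential

Put

$$\mathcal J_N(V,W_N)=\log\mathbb E_Ne^{-n\sum V_N(x_j)}-\theta N^2\|V_N\|^2+bn\langle\rho_N\log\rho\rangle .$$

Write $\rho^0=1-\cos y$, so that $\log\rho^0=-\log2-2\sum_{k\ge1}k^{-1}\cos ky$. If $t_N\to t$, Theorem 1 says that

$$\mathcal J_N(\cos,t_N\cos)=-q\log(2\epsilon)+\log\mathcal F_\beta\big(-(2\theta^2)^{1/3}t\big)+o(1). \tag{34}$$

Define Φ by $\int_0^{\Phi(y)}\rho=y-\sin y$. Taking cube roots near $0$ shows that Φ is an analytic diffeomorphism of the circle, with $\Phi'(0)=\rho''(0)^{-1/3}$. Set

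$$w_N=\Phi'\cdot(|\partial|W_N)\circ\Phi,\qquad t_N=w_N(0),\qquad\phi_N(y)=\frac1{\rho^0(y)}\int_0^y(w_N-t_N\cos).$$

The integral is periodic and has a double zero at $0$. So $\phi_N$ is bounded in every $C^k$. The diffeomorphism $\Phi_N=\Phi\circ(\mathrm{id}+N^{-2/3}\phi_N)$ satisfies

$$\Phi_N'\cdot\rho_N\circ\Phi_N=\rho_N^0+O(N^{-4/3}),\qquad\rho_N^0=1-(1+t_NN^{-2/3})\cos y, \tag{35}$$

in every $C^k$.

Let $\mathbb Q_N$ and $\tilde\nu$ be the ensemble and the fluctuation measure for the pair $(\cos,t_N\cos)$. For a diffeomorphism Φ, define the smooth kernel

$$L_\Phi(y,y')=\log\frac{|e^{i\Phi(y)}-e^{i\Phi(y')}|}{|e^{iy}-e^{iy'}|},\qquad L_\Phi(y,y)=\log\Phi'(y).$$

We write $L_\Phi(\nu,\nu)$ for its double integral against ν. Completing the square gives

$$\beta\sum_{i<j}\log|z_i-z_j|-n\sum_jV_N(x_j)-\theta N^2\|V_N\|^2=\theta\iint_{x\ne x'}\log|e^{ix}-e^{ix'}|\,d\nu\,d\nu .$$

Substitute $x_j=\Phi_N(y_j)$. The Jacobian and the missing diagonal together contribute $(1-\theta)\sum_j\log\Phi_N'(y_j)$. By (35), the integrand equals that of the cosine model multiplied by $\exp(bn\langle\rho^0_N\log\Phi_N'\rangle+\mathcal G_N)$, where

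$$\mathcal G_N=\theta L_{\Phi_N}(\tilde\nu,\tilde\nu)+\tilde\nu\big((1-\theta)\log\Phi_N'+o(1)\big)+o(1).$$

Both error terms are deterministic, and the first tends to zero in every $C^k$.

Since $\Phi'=\rho^0/\rho\circ\Phi$ and $\langle(\rho^0\phi_N)'\log\rho^0\rangle=\langle\rho^0\phi_N'\rangle$, a first order expansion gives

$$\langle\rho^0_N\log\Phi_N'\rangle=\langle\rho_N^0\log\rho^0\rangle-\langle\rho_N\log\rho\rangle+O(N^{-4/3}).$$

Therefore

$$\mathcal J_N(V,W_N)=\mathcal J_N(\cos,t_N\cos)+\log\mathbb E_{\mathbb Q_N}e^{\mathcal G_N}+o(1). \tag{36}$$

The pullback of $\mathbb P_N$ has density $e^{\mathcal G_N}/\mathbb E_{\mathbb Q_N}e^{\mathcal G_N}$ with respect to $\mathbb Q_N$. By Lemma 6, $\mathcal G_N$ is tight under both measures. It follows that the normalizing constant is bounded above and below, and then that $e^{\mathcal G_N}$ is uniformly integrable under $\mathbb Q_N$. It remains only to find the limit in law of $\mathcal G_N$.

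### 6.2 The Gaussian limit and the constant

First take $V=\cos$, with arbitrary $W_N$. Then $\Phi=\mathrm{id}$ and $\mathcal G_N\to0$ in probability. So (34) and (36) prove (10) in this case.

Apply this case to $W_N=t_N\cos-\theta^{-1}N^{-1/3}f$, where $f$ is a real trigonometric polynomial of mean zero. It gives

$$\log\mathbb E_{\mathbb Q_N}e^{\tilde\nu(f)}\to\|f\|^2/\theta+b\,f(0).$$

With Lemma 6, this shows that $\tilde\nu$ converges in law, in a negative Sobolev space, to $\nu^0+\mathsf m$. Here $\mathsf m=b(\delta_0-dy/2\pi)$, and $\nu^0$ is the centered Gaussian distribution with $\log\mathbb Ee^{\nu^0(f)}=\|f\|^2/\theta$.

For general $V$ we must therefore compute $\mathbb Ee^{\mathcal G(\nu^0+\mathsf m)}$, where

$$\mathcal G(\nu)=\theta L_\Phi(\nu,\nu)+(1-\theta)\,\nu(\log\Phi').$$

The Gaussian $\nu^0$ has energy $\theta\mathcal E(\nu)$, where $\mathcal E(\nu)=\sum_{k\ge1}|\nu(e^{iky})|^2/k$. We have

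$$\mathcal E(\nu)-L_\Phi(\nu,\nu)=\mathcal E(\Phi_*\nu)\ge c\,\mathcal E(\nu),$$

and the smooth kernel $L_\Phi$ is a trace class perturbation. Hence $e^{\theta L_\Phi(\nu^0,\nu^0)}$ is integrable. After weighting by it, $\Phi_*\nu^0$ has the original law of $\nu^0$.

This weight has expectation 1. To see this, let $\Phi_t=(1-t)\,\mathrm{id}+t\Phi$ and $\phi=\dot\Phi_t\circ\Phi_t^{-1}$. The logarithmic derivative of the expectation along this path is $\theta\,\mathbb ED_\phi(\nu^0,\nu^0)$, where

$$D_\phi(x,x')=\frac{\phi(x)-\phi(x')}{2\tan\frac{x-x'}2}. \tag{37}$$

By rotation invariance we may replace $\phi$ by its mean, so the derivative vanishes.

For $\varrho<1$, let $l_\varrho=2\log|1-\varrho e^{iy}|$. Weighting $\nu^0$ by $e^{-(1-\theta)\nu^0(l_\varrho)}$ shifts its mean by a distribution that tends to $\mathsf m$ as $\varrho\to1$. Since $\mathcal G$ has smooth coefficients,

$$\log\mathbb Ee^{\mathcal G(\nu^0+\mathsf m)}=q\lim_{\varrho\to1}\Big(\big\|(l_\varrho-\log\Phi')\circ\Phi^{-1}\big\|^2-\|l_\varrho\|^2\Big).$$

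The analytic function $e^{l_\varrho}\circ\Phi^{-1}$ has two conjugate zeros near $0$. Factoring them out gives, up to an additive constant,

$$(l_\varrho-\log\Phi')\circ\Phi^{-1}=l_{\varrho'}(\cdot-x_\varrho)+U_\varrho .$$

Here $x_\varrho\to0$, $1-\varrho'\sim\Phi'(0)(1-\varrho)$, and $U_\varrho\to U$ smoothly. Since $\|l_\varrho\|^2=-\log(1-\varrho^2)$, the limit above equals

$$-\log\Phi'(0)-U(0)+\langle U\rangle+\|U\|^2 .$$

Finally, $U(0)=\log(\rho''(0)/2)$ and $\langle U\rangle=\langle\log\rho\rangle$. Inserting these values in (34) and (36) gives (10). $\square$

## 7 Discussion and conclusion

We have determined the free energy of the GWW model through its transition for every fixed $\beta>0$. We have also shown that the crossover function is universal for analytic potentials on the circle with a single quadratic zero of the density. The interaction enters in two ways. It sets the noise in (1), and it produces the weight of order $b$ in (2). This weight is what distinguishes $\mathcal F_\beta$ from a Tracy–Widom law.

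For the fermions, Theorem 1 gives the generating function of $\mathcal W=-\sum_j\cos x_j$ in the ground state at $g=\Lambda-s/\epsilon$. For real $t$,

$$\mathbb E\,e^{t\mathcal W/\epsilon}=\exp\Big[\Big(\frac g\beta-b\Big)\frac t\epsilon+\frac{t^2}{2\beta\epsilon^2}\Big]\,\frac{\mathcal F_\beta(s-t)}{\mathcal F_\beta(s)}\,(1+o(1)).$$

Our convergence results concern real couplings. We have not proved convergence of the derivatives in $s$. Nor have we treated local correlation functions or the free energy of ensembles on the real line.

## Appendix A: Asymptotics of the strong coupling formula

Binet's formula reads

$$\log\Gamma(1+x)=x\log x-x+\tfrac12\log(2\pi x)+\frac1{12x}+\int_0^\infty\Big(\frac1{e^t-1}-\frac1t+\frac12-\frac t{12}\Big)\frac{e^{-xt}}t\,dt .$$

Sum it over $x=j\theta$ for $1\le j<N$. Use Stirling's formula and

$$\sum_{j<N}j\log j=\Big(\frac{N^2-N}2+\frac1{12}\Big)\log N-\frac{N^2}4+\frac1{12}-\zeta'(-1)+o(1).$$

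The result is

$$\log C_N=\frac{n^2}\theta\Big(\frac{\log n}2-\frac34\Big)+\frac{bn}2(\log n-1)+\frac{q-1}{12}\log n+\kappa_\beta+o(1). \tag{A.1}$$

Now take $g=n/(1-d^2)$ with $d\asymp n^{-1/3}$. We have $N\Lambda=n^2/\theta+bn$ and $b\Lambda=bn+q$. A Taylor expansion and (A.1) give

$$\log\frac{Z^{\rm s}_N(g)}{A_N(g)}=-\frac{n^2d^6}{6\theta}+\frac23bnd^3+\frac{q-1}{12}\log n-\frac{3q+1}4\log d+q\log\epsilon+\kappa_\beta+o(1). \tag{A.2}$$

For fixed $s<0$ we have $n\sim2\epsilon^{-3}$ and $d\sim\epsilon\sqrt{|s|/2}$. The terms in $\log\epsilon$ cancel, and (A.2) converges to the logarithm of the right side of (9).

## Appendix B: Tightness of linear statistics at the critical point

We prove Lemma 6. Write the density of $\mathbb P_N$ as proportional to $e^{-H}$, where

$$H=-\beta\sum_{i<j}\log|z_i-z_j|+n\sum_jV_N(x_j).$$

All expectations in this appendix refer to $\mathbb P_N$.

**A preliminary bound.** Put $\varrho=1-1/N$. Since $|z-\varrho z'|^2\ge\varrho|z-z'|^2$ on the circle, a Fourier expansion gives

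$$-H\le\theta\Big[N^2\|V_N\|^2+N\log N-\sum_{k\ge1}\frac{\varrho^k}k|\nu(e^{ikx})|^2\Big]+CN .$$

For a lower bound on $\int e^{-H}$, divide the circle into $N$ arcs $\mathcal I_j$ of equal ρ-mass. Place one particle independently in each arc, with density proportional to ρ, and permute the labels at random. Apply Jensen's inequality with this trial law. We have $-\sum_j\log|\mathcal I_j|\ge N\log(N/2\pi)$ and $N^2\|V_N-V\|^2=O(N^{2/3})$, so

$$\log\int e^{-H}\ge\theta\big[N^2\|V_N\|^2+N\log N\big]-CN .$$

The two bounds imply $\mathbb E\sum_{k\le N}|\nu(e^{ikx})|^2/k\le CN$. For the remaining modes use $|\nu(e^{ikx})|\le CN$. Thus

$$\mathbb E\|\nu\|_{-1}^2\le CN . \tag{B.1}$$

**Reduction to one statistic.** For a smooth periodic function $\phi$, let

$$\mathcal A\phi=\sum_j\big(\phi'(x_j)-\phi(x_j)\partial_jH\big).$$

This is a smooth function of the positions. Two integrations by parts give

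$$\mathbb E|\mathcal A\phi|^2=\mathbb E\Big[\sum_j|\phi'(x_j)|^2+\beta\sum_{i<j}\frac{|\phi(x_i)-\phi(x_j)|^2}{|z_i-z_j|^2}+n\sum_jV_N''(x_j)|\phi(x_j)|^2\Big]. \tag{B.2}$$

Let $\mathcal H$ be the Hilbert transform, $\mathcal He^{ikx}=-i\operatorname{sgn}(k)e^{ikx}$. Then $\mathcal H\rho_N=V_N'$. With the kernel (37), it follows that

$$\theta^{-1}\mathcal A\phi=D_\phi(\nu,\nu)-N\nu\big(\mathcal H(\phi\rho_N)\big)+b\sum_j\phi'(x_j).$$

By (B.1), (B.2) and $\rho_N-\rho=O(N^{-2/3})$, we obtain

$$\mathbb E\big|\nu(\mathcal H(\phi\rho))\big|\le C\|\phi\|_{C^4}.$$

Every smooth $f$ of mean zero equals $\mathcal HF$ for some smooth $F$ with $F(0)=0$. We can write $F=c_f\,\rho\cot(x/2)+\phi\rho$, with $c_f=F'(0)/\rho''(0)$ and $\phi$ smooth. For $f=e^{ikx}$, both $c_f$ and $\|\phi\|_{C^4}$ grow polynomially in $k$. Hence, for large $p$,

$$\|\nu\|_{-p}\le C|X|+R_N,\qquad\mathbb ER_N\le C,\qquad X=\nu\big(\mathcal H(\rho\cot\tfrac x2)\big). \tag{B.3}$$

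It remains to prove that the real random variable $X$ is tight.

**The last statistic.** For small $z$ in the upper half-plane, put

$$\phi_z(x)=\cot\frac{x-z}2,\qquad m(z)=\frac1N\sum_j\phi_z(x_j),\qquad f_z(x)=(V_N'(x)-V_N'(z))\,\phi_z(x).$$

We have $D_{\phi_z}(x,x')=-\frac12(1+\phi_z(x)\phi_z(x'))$ and $\langle\phi_z\rho_N\rangle=-V_N'(z)+i\rho_N(z)$. These identities give

$$(m(z)+V_N'(z))^2=-\rho_N(z)^2-\frac2N\nu(f_z)+\mathcal R(z), \tag{B.4}$$

where

$$\mathcal R(z)=\frac2{N^2}\Big[b\sum_j\phi_z'(x_j)-\theta^{-1}\mathcal A\phi_z\Big].$$

They also give $\mathcal H(\rho\cot\frac x2)=1+(V'(x)-V'(0))\cot\frac x2$. Hence

$$\nu(f_z)=X+O\big((|z|+N^{-2/3})\|\nu\|_{-p}\big). \tag{B.5}$$

Suppose that $\operatorname{Im}z\ge|z|/4$ and $N^{-1/4}\le|z|\le c$. Let

$$S=\frac1N\sum_j\Big|\sin\frac{x_j-z}2\Big|^{-2}=\frac{2\operatorname{Im}m(z)}{\sinh\operatorname{Im}z}\ge c .$$

By (B.2), $\mathbb E|\mathcal R|^2\le CN^{-2}\,\mathbb ES^2$. By (B.4),

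$$|z|^2S^2\le C\big(|z|^2+\|\nu\|_{-1}/N+|\mathcal R|\big).$$

Taking expectations and using (B.1), we get $\mathbb ES^2\le C+C(\mathbb ES^2)^{1/2}$. Thus $\mathbb E|\mathcal R(z)|^2\le C/N^2$.

Fix $\alpha>0$. Since $\mathcal R$ is holomorphic, we can apply the mean value inequality and then Chebyshev's inequality on dyadic annuli. This shows that, outside an event of probability $C/(\alpha K)^2$,

$$|\mathcal R(z)|\le\alpha|z|^4\quad\text{for all small $z$ with }\operatorname{Im}z\ge|z|/2\text{ and }|z|\ge c(K/N)^{1/4}. \tag{B.6}$$

Now suppose that $|X|\ge K$, and set $\eta=(|X|/N)^{1/4}$. By (B.1), $\eta\to0$ in probability. Put $z=\eta w$ in (B.4) and divide by $\eta^4$. By (B.3) and (B.5), the right side becomes

$$-\tfrac14\rho''(0)^2w^4-2\operatorname{sgn}X+\eta^{-4}\mathcal R(\eta w)+o(1).$$

The error tends to zero in probability, uniformly for bounded $w$.

For either sign of $X$, this quartic polynomial has a simple root with argument $\pi/4$ or $\pi/2$. Take a small disc around that root, and choose α small. When (B.6) holds and the error is small, Rouché's theorem shows that the right side has exactly one zero in the disc, counted with multiplicity. This is impossible, because the left side of (B.4) is the square of a holomorphic function.

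Therefore $\limsup_N\mathbb P_N(|X|\ge K)\le C/K^2$ for large $K$. With (B.3), this proves Lemma 6. $\square$
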